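\documentclass{amsart}

\usepackage{amssymb}
\usepackage{bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\rset{\mathbb{R}}
\newcommand\cP{\mathcal{P}}
\newcommand\gf{g^{\flat}}
\DeclareMathOperator{\Bary}{Bar}
\DeclareMathOperator{\ave}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp growth conditions for Fr\'echet barycenters]%
{Sharp Growth Conditions in the Law of Large Numbers for Fr\'echet Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $J$ be the transportation cost generated by a strictly convex function $g$ on~$\rset^d$.
Empirical Fr\'echet barycenters of a random measure are known to converge with respect to~$J$ under a growth condition that confines $g$ to polynomial growth.
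We determine, in every dimension, exactly which $g$ obey this law of large numbers.
On the line the criterion is an inequality for averages of two points; it holds for $\cosh x-1$ and $e^{x^2}-1$ and fails for $\cosh\sqrt{|x|}-1$ and $x\sinh x$.
For $d\ge2$ the known growth condition is necessary.
We also prove a law of large numbers that needs no growth condition, in which the error is measured by an explicit cost derived from~$g$, and show that this cost is optimal for $d\ge 2$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

For real random variables the strong law of large numbers reached its final form with Kolmogorov, whose condition for the convergence of sample means is both necessary and sufficient.
In the nonlinear theory started by Fr\'echet \cite{Frechet}, an average is a minimizer of an expected loss, and the validity of the law depends on the loss as well as on the distribution.
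Agueh and Carlier \cite{AC} brought this kind of averaging to spaces of probability measures, with the squared Wasserstein distance as the loss.

The subject of this paper is averaging with respect to the transportation cost
\[
	J(\mu,\nu)=\inf_{\gamma\in\Pi(\mu,\nu)}\int g(x-y)\,d\gamma(x,y),
\]
where $g\ge0$ is strictly convex on $\rset^d$, $g(0)=0$, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and~$\nu$.
Let $\bm\mu$ be a random measure such that $\ave J(\bm\mu,\nu)$ is finite for some~$\nu$.
A minimizer $\nu^*$ of this expectation is a \emph{Fr\'echet barycenter}; an empirical barycenter $\bm\nu_n$ is defined in the same way from $n$ independent copies of~$\bm\mu$.
For $d=1$, Kroshnin and Sobolevski \cite[Theorems 5 and~6]{KS} proved that almost surely $\bm\nu_n$ converges weakly to~$\nu^*$, and that
\begin{equation}
	\label{eq:lln}
	J(\bm\nu_n,\nu^*)+J(\nu^*,\bm\nu_n)\to0\quad\text{a.s.}
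\end{equation}
provided there are constants $A,B$ with
\begin{equation}
	\label{eq:Delta}\tag{$\Delta$}
	g(x-y)\le A+B\bigl(g(x)+g(y)\bigr)\quad\text{for all }x,y.
\end{equation}
Condition \eqref{eq:Delta} forces $g$ to grow at most polynomially.
We find what remains true without it, and for which $g$ the conclusion \eqref{eq:lln} holds.

The first result applies to all~$g$.
Put $\gf(z):=\min\{g(a)+g(b)\colon a-b=z\}$; for even $g$ this is $2g(z/2)$.
Then \emph{in every dimension, and with no growth condition, empirical barycenters almost surely approach the set of barycenters with respect to the transportation cost generated by~$\gf$} (Theorem~\ref{thm:general}).
As \eqref{eq:Delta} means that $g\le A+B\gf$, this contains the result just quoted.
The theorem is proved for coercive lower semicontinuous costs on a Polish space.

On the line more is true.
Let $m(Q)$ be the point $y$ that minimizes $\int g(x-y)\,dQ(x)$.
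We show that \emph{\eqref{eq:lln} holds for every random measure with finite expected cost if and only if there are $A,B$ such that}
\begin{equation}
	\label{eq:M}\tag{M}
	g(m(Q))+g(-m(Q))\le A+B\int g\,dQ
\end{equation}
\emph{for all probability measures $Q$ supported on at most two points} (Theorem~\ref{thm:line}).
No symmetry or smoothness of $g$ is assumed.

This criterion is not monotone in the growth of~$g$.
A function satisfying \eqref{eq:M} either satisfies \eqref{eq:Delta} or grows at least exponentially, and many exponential and superexponential functions do satisfy it (Theorem~\ref{thm:explicit}).
For instance, \eqref{eq:lln} holds for $|x|^p$ with $p>1$ and for $\exp(|x|^\alpha)-1$ with $\alpha\ge1$, and it can fail whenever $g$ grows like $\exp(|x|^\alpha)$ with $0<\alpha<1$.
Of the three functions
\[
	\cosh x-1\ \le\ x\sinh x\ \le\ \cosh 2x-1,
\]
the outer two obey the law and the middle one does not.

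The exponential cases occur only on the line.
\emph{For $d\ge2$, the law of large numbers holds with the error measured by a convex function~$h$, vanishing only at the origin, if and only if $h\le A+B\gf$; in particular, it holds with respect to $J$ if and only if $g$ satisfies~\eqref{eq:Delta}} (Theorem~\ref{thm:higher}).

Let us place these results among earlier ones.
Consistency of Wasserstein barycenters was proved by Bigot and Klein \cite{BK} and, over locally compact geodesic spaces, by Le~Gouic and Loubes \cite{LGL}.
The closest work after \cite{KS} is that of Kroshnin \cite{Kroshnin}, who obtained convergence in the transportation cost over general base spaces.
He assumes a weak triangle inequality \cite[Assumption~2.9]{Kroshnin}, which for costs $g(x-y)$ is equivalent to~\eqref{eq:Delta}.
Our results show that this assumption cannot be weakened for strictly convex costs in dimension $d\ge2$, and give its exact replacement for $d=1$.
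The structure of barycenters of finitely many measures for smooth strictly convex costs is studied in~\cite{BFR}.

For Fr\'echet means in metric spaces, Sch\"otz \cite{Schotz} treats, among other losses, transforms of the distance that satisfy a doubling condition.
Aveni, Bladt and Mukherjee \cite{ABM} allow exponential transforms in spaces whose closed balls are compact.
This compactness fails in the Wasserstein spaces over~$\rset$, and all our counterexamples are built from small masses located far away.
Jaffe \cite{Jaffe} covers Wasserstein spaces, with powers of the distance as losses, and reduces the moment assumption by one order.
We do not pursue that direction: our assumption on the random measure is the one made in~\cite{KS}.

Section~\ref{sec:facts} fixes notation and collects the known facts that we use.
Section~\ref{sec:general} proves the law for arbitrary costs.
The criterion \eqref{eq:M} is established in Section~\ref{sec:line} and made explicit in Section~\ref{sec:explicit}.
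Section~\ref{sec:higher} deals with $d\ge2$; a technical lemma needed there is proved in the Appendix.

\section{Standard facts on transportation costs and barycenters}
\label{sec:facts}

Let $X$ be a Polish space and $\cP(X)$ the space of Borel probability measures on~$X$, with weak convergence denoted by~$\rightharpoonup$.
For a lower semicontinuous $c\colon X\times X\to[0,+\infty]$ put
\[
	J_c(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma .
\]
Couplings of tight families of measures form a tight family, and $\gamma\mapsto\int c\,d\gamma$ is lower semicontinuous (see \cite[Chapter~4]{Villani}).
It follows that the infimum is attained, that $J_c$ is jointly lower semicontinuous, and that $J_{c\wedge a}\uparrow J_c$ as $a\uparrow+\infty$.
We also use the gluing lemma \cite[Chapter~1]{Villani}: two plans with a common marginal are projections of one measure on~$X^3$.

\begin{definition}
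	Fix a cost $c$ and write $J=J_c$.
	For $P\in\cP(\cP(X))$ let
	\[
		\Phi_P(\nu):=\int J(\mu,\nu)\,dP(\mu).
	\]
	The distribution $P$ is \emph{admissible} if $\Phi_P\not\equiv+\infty$.
	In this case $\Bary(P)$ denotes the set of minimizers of~$\Phi_P$, the \emph{Fr\'echet barycenters} of~$P$.
\end{definition}

Throughout, $\bm\mu_1,\bm\mu_2,\dots$ are independent with law~$P$, and $\bm P_n:=\frac1n\sum_{i\le n}\delta_{\bm\mu_i}$.
Likewise, for a measure $Q\in\cP(\rset)$ we write $\bm Q_n$ for the empirical measure of an independent sample of size $n$ from~$Q$.

By a \emph{cost function} on $\rset^d$ we mean a strictly convex $g\colon\rset^d\to[0,+\infty)$ with $g(0)=0$.
Such a function is continuous, is positive away from the origin, and tends to infinity at infinity.
For a function $h$ on~$\rset^d$, the symbol $J_h$ refers to the cost $h(x-y)$; barycenters in $\cP(\rset^d)$ are always taken with respect to $J=J_g$.

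On the line we rely on the following results, where $F^{-1}_\mu$ is the quantile function of~$\mu$.

\addtocounter{theorem}{-1}
\begin{theorem}[{\cite[Theorems 0, 1, 3, 4 and Lemmas 4, 5]{KS}}]
	\label{thm:KS}
	Let $g$ be a cost function on~$\rset$.
	\begin{enumerate}
		\item The map $(\mu,t)\mapsto F_\mu^{-1}(t)$ is measurable, and $J(\mu,\nu)=\int_0^1g(F^{-1}_\mu-F^{-1}_\nu)\,dt$.
		\item If $Q\in\cP(\rset)$ and the function $y\mapsto\int g(x-y)\,dQ(x)$ is finite somewhere, then it has a unique minimizer $m(Q)$, and $m(\bm Q_n)\to m(Q)$ a.s.
		\item An admissible $P$ has a unique barycenter $\nu^*$.
		For a.e.\ $t\in(0,1)$ one has $F^{-1}_{\nu^*}(t)=m(Q^t)$, where $Q^t$ is the law of $F^{-1}_{\bm\mu_1}(t)$.
	\end{enumerate}
\end{theorem}

We write $g'$ for the right derivative and $\partial g$ for the subdifferential of a cost function on~$\rset$.
By convexity,
\begin{equation}
	\label{eq:slopes}
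	\frac{g(\pm x)-g(\pm(x-r))}{r}\le|\xi|\le\frac{g(\pm(x+r))}{r}
	\qquad\text{for }x,r>0,\ \xi\in\partial g(\pm x).
\end{equation}
If $Q=\sum_i\lambda_i\delta_{x_i}$ is finitely supported and $\xi_i\in\partial g(x_i-y)$, then $-\sum_i\lambda_i\xi_i$ is a subgradient at $y$ of the function minimized by~$m(Q)$.
Hence
\begin{equation}
	\label{eq:sign}
	\sum_i\lambda_i\xi_i\ge0\ \Longrightarrow\ m(Q)\ge y,
	\qquad
	\sum_i\lambda_i\xi_i\le0\ \Longrightarrow\ m(Q)\le y.
\end{equation}
Conversely, for $y=m(Q)$ the $\xi_i$ can be chosen so that $\sum_i\lambda_i\xi_i=0$.

\section{A law of large numbers without growth conditions}
\label{sec:general}

In this section $X$ is a Polish space and $c\colon X\times X\to[0,+\infty]$ is lower semicontinuous and \emph{coercive}: for each compact $K\subset X$ and each $r>0$, the closure $K^r$ of the set $\{y\colon c(x,y)\le r\text{ for some }x\in K\}$ is compact.
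Coercivity yields tightness through the bound
\begin{equation}
	\label{eq:tight}
	\nu(X\setminus K^r)\le\mu(X\setminus K)+J(\mu,\nu)/r,
\end{equation}
which is Markov's inequality for an optimal plan (compare \cite[Lemma~2.19]{Kroshnin}).

In \cite{KS,Kroshnin} the passage from weak convergence to convergence in cost uses a weak triangle inequality.
Our first lemma makes this passage by removing cycles from a plan.

\begin{lemma}
	\label{lm:cycles}
	Let $h\colon X\times X\to[0,+\infty)$ be continuous and vanish on the diagonal.
	Suppose that $\nu_n\rightharpoonup\nu$, $\nu_n'\rightharpoonup\nu$, and that some plans $\pi_n\in\Pi(\nu_n,\nu'_n)$ satisfy
	\[
		\lim_{a\to\infty}\limsup_{n\to\infty}\int(h-a)_+\,d\pi_n=0 .
	\]
	Then $J_h(\nu_n,\nu'_n)\to0$.
\end{lemma}

\begin{proof}
	Arguing along subsequences, we may assume that $\pi_n\rightharpoonup\pi\in\Pi(\nu,\nu)$.
	Fix $\epsilon\in(0,1)$.
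	Every point is the center of an open ball $E$ with $\nu(\partial E)=0$ and $h\le\epsilon$ on $E\times E$.
	Taking a countable subcover and making it disjoint, we get a Borel partition $(E_i)$ of $X$ into sets with the same two properties.
	Then
	\[
		q^n_{ij}:=\pi_n(E_i\times E_j)\to q_{ij}:=\pi(E_i\times E_j),
		\qquad \sum_jq_{ij}=\sum_jq_{ji}=\nu(E_i).
	\]

	A summable nonnegative flow on a countable directed graph whose inflow equals its outflow at every vertex is a countable sum of nonnegative constant flows along finite cycles \cite[Lemma~4.1]{BFG}.
	Apply this to $(q_{ij})$, counting diagonal entries as cycles of length one.
	Keep finitely many cycles and multiply their sum by a factor slightly less than~$1$.
	This gives a finitely supported array $r_{ij}\ge0$ such that
	\[
		\sum_jr_{ij}=\sum_jr_{ji},\qquad \sum_{i,j}r_{ij}\ge1-\epsilon,\qquad r_{ij}<q_{ij}\ \text{ whenever }r_{ij}>0 .
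	\]

	For large $n$ the measure $\sigma_n:=\sum_{r_{ij}>0}(r_{ij}/q^n_{ij})\,\pi_n|_{E_i\times E_j}$ is dominated by~$\pi_n$.
	Its two marginals give the same mass to each~$E_i$, so they are also the marginals of a measure $\sigma_n'$ concentrated on $\bigcup_iE_i\times E_i$.
	As $\pi_n-\sigma_n$ has mass at most~$\epsilon$, the plan $\pi_n-\sigma_n+\sigma_n'$ shows that for every $a>0$
	\[
		J_h(\nu_n,\nu_n')\le a\epsilon+\int(h-a)_+\,d\pi_n+\epsilon .
	\]
	Let $n\to\infty$, then $\epsilon\to0$, and then $a\to\infty$.
\end{proof}

The identification of the limit in the next lemma is the usual lower semicontinuity argument for empirical minimizers (see, e.g., \cite{AW}).
We run it with truncated costs, so that it also gives uniform integrability.

\begin{lemma}
	\label{lm:ui}
	Let $P$ be admissible, let finitely supported distributions $P_n=\sum_i\lambda_{ni}\delta_{\mu_{ni}}$ converge weakly to~$P$, and let $\limsup_n\Phi_{P_n}(\nu_n)\le\inf\Phi_P$.
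	Then $(\nu_n)$ is tight.
	If moreover $\nu_n\rightharpoonup\nu$, then $\nu\in\Bary(P)$, and optimal plans $\gamma_{ni}\in\Pi(\mu_{ni},\nu_n)$ satisfy
	\[
		\lim_{a\to\infty}\limsup_{n\to\infty}\sum_i\lambda_{ni}\int(c-a)_+\,d\gamma_{ni}=0 .
	\]
\end{lemma}

\begin{proof}
	The mean measures $\int\mu\,dP_n(\mu)$ converge weakly and are therefore tight.
	Integrating \eqref{eq:tight} against $P_n$ shows that $(\nu_n)$ is tight.

	If $\nu_n\rightharpoonup\nu$, then $P_n\otimes\delta_{\nu_n}\rightharpoonup P\otimes\delta_\nu$.
	Since $(c-a)_+=c-c\wedge a$ and $J_{c\wedge a}$ is lower semicontinuous,
	\begin{align*}
		0\le\limsup_n\sum_i\lambda_{ni}\int(c-a)_+\,d\gamma_{ni}
		&\le\limsup_n\Bigl(\Phi_{P_n}(\nu_n)-\int J_{c\wedge a}(\mu,\nu_n)\,dP_n(\mu)\Bigr)\\
		&\le\inf\Phi_P-\int J_{c\wedge a}(\mu,\nu)\,dP(\mu).
	\end{align*}
	As $a\to\infty$, the last expression decreases to $\inf\Phi_P-\Phi_P(\nu)\le0$.
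	Both assertions follow.
\end{proof}

\begin{theorem}
	\label{thm:general}
	Let $P$ be admissible.
	Let $h\colon X\times X\to[0,+\infty)$ be continuous, vanish on the diagonal, and satisfy, for some $A,B>0$,
	\begin{equation}
		\label{eq:hbound}
		h(y,z)\le A+B\bigl(c(x,y)+c(x,z)\bigr)\quad\text{for all }x,y,z\in X.
	\end{equation}
	Then $\Bary(P)$ is nonempty, and almost surely all the sets $\Bary(\bm P_n)$ are nonempty and
	\begin{equation}
		\label{eq:setlln}
		\sup_{\nu\in\Bary(\bm P_n)}\ \inf_{\nu^*\in\Bary(P)}J_h(\nu,\nu^*)\to0 .
	\end{equation}
\end{theorem}

\begin{proof}
	The functional $\Phi_P$ is lower semicontinuous by Fatou's lemma, and its sublevel sets are tight by~\eqref{eq:tight}.
	Thus every admissible distribution has a barycenter.
	Let $D$ be a countable dense subset of $\Bary(P)$.
	By Varadarajan's theorem and the scalar strong law, almost surely $\bm P_n\rightharpoonup P$ and, for every $\nu'\in D$, the numbers $\Phi_{\bm P_n}(\nu')$ are finite and tend to $\min\Phi_P$.
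	Fix such an outcome.
	Each $\bm P_n$ is then admissible.

	If \eqref{eq:setlln} fails, there are $\delta>0$ and, along a subsequence, $\nu_n\in\Bary(\bm P_n)$ with $J_h(\nu_n,\nu^*)\ge\delta$ for all $\nu^*\in\Bary(P)$.
	Comparison with an element of $D$ gives $\limsup\Phi_{\bm P_n}(\nu_n)\le\min\Phi_P$.
	By Lemma~\ref{lm:ui} we may assume that $\nu_n\rightharpoonup\nu\in\Bary(P)$.

	The limit $\nu$ depends on the outcome, so the scalar strong law cannot be applied to it.
	Instead take $\nu^{(k)}\in D$ with $\nu^{(k)}\rightharpoonup\nu$, and choose increasing indices $n_k$ in our subsequence with $\Phi_{\bm P_{n_k}}(\nu^{(k)})\le\min\Phi_P+1/k$.
	Restrict to these indices and set $\nu'_{n_k}:=\nu^{(k)}$.
	Now Lemma~\ref{lm:ui} applies to both $(\nu_n)$ and~$(\nu_n')$.

	For $i\le n$, glue optimal plans from $\bm\mu_i$ to $\nu_n$ and from $\bm\mu_i$ to $\nu'_n$ along the variable~$x$.
	Average over $i$ and project to the other two variables $(y,z)$.
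	The result is a plan $\pi_n\in\Pi(\nu_n,\nu_n')$.
	By \eqref{eq:hbound},
	\[
		\bigl(h(y,z)-A-2Ba\bigr)_+\le B\bigl(c(x,y)-a\bigr)_++B\bigl(c(x,z)-a\bigr)_+ ,
	\]
	so Lemma~\ref{lm:ui} shows that the plans $\pi_n$ satisfy the hypothesis of Lemma~\ref{lm:cycles}.
	Hence $J_h(\nu_n,\nu_n')\to0$, a contradiction.
\end{proof}

\begin{remark}
	\label{rem:flat}
	For a cost function $g$ on $\rset^d$ the cost $c(x,y)=g(x-y)$ is coercive.
	The function
	\[
		\gf(z)=\min\{g(a)+g(b)\colon a-b=z\}
	\]
	is finite and even.
	It is strictly convex, because distinct $z$ have distinct minimizing pairs $(a,b)$.
	Also $\gf(0)=0$ and $\gf(y-z)\le g(x-y)+g(x-z)$.
	Therefore \eqref{eq:setlln} holds with $J_{\gf}$ for every~$g$.
	Under \eqref{eq:Delta} one can take $h(y,z)=g(y-z)+g(z-y)$, which gives~\eqref{eq:lln} when the barycenter is unique.
	Taking for $h$ a bounded metric gives weak convergence.
\end{remark}

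\section{Convergence in the transportation cost on the real line}
\label{sec:line}

Let $g$ be a cost function on $\rset$ and $G(x):=g(x)+g(-x)$.
By Theorem~\ref{thm:KS}, $J_G(\mu,\nu)=J(\mu,\nu)+J(\nu,\mu)$.
Condition \eqref{eq:M} asks that $G(m(Q))\le A+B\int g\,dQ$ whenever $Q$ is supported on at most two points.
For differentiable $g$ it reads
\[
	G(x)\le A+B\,\frac{g'(t)\,g(x-s)+|g'(-s)|\,g(x+t)}{g'(t)+|g'(-s)|}
	\qquad\text{for all }x\in\rset,\ s,t>0 .
\]

\begin{lemma}
	\label{lm:twopoint}
	Condition \eqref{eq:Delta} implies \eqref{eq:M}.
	If \eqref{eq:M} holds, then the same inequality, with the same constants, holds for all finitely supported $Q\in\cP(\rset)$.
\end{lemma}

\begin{proof}
	Let $m=m(Q)$.
	Under \eqref{eq:Delta} we have $g(\pm m)\le A+B(g(x)+g(x-m))$ for all~$x$.
	Integrating and using the minimality of~$m$, we get $G(m)\le2A+4B\int g\,dQ$.

	For the second claim write $Q=\sum_i\lambda_i\delta_{x_i}$, choose $\xi_i\in\partial g(x_i-m)$ with $\sum_i\lambda_i\xi_i=0$, and put $S:=\sum_{\xi_j>0}\lambda_j\xi_j$.
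	Then
	\[
		Q=\sum_{\xi_i=0}\lambda_i\delta_{x_i}
		+\sum_{\xi_i<0<\xi_j}\frac{\lambda_i\lambda_j}{S}\bigl(\xi_j\delta_{x_i}+|\xi_i|\delta_{x_j}\bigr).
	\]
	By \eqref{eq:sign}, this represents $Q$ as a convex combination of measures $Q'$ with at most two atoms and $m(Q')=m$.
	It remains to average \eqref{eq:M} over them.
\end{proof}

Lemma~\ref{lm:twopoint} will give the sufficiency of~\eqref{eq:M}.
Necessity is harder.
A measure $Q$ violating \eqref{eq:M} has to be realized, with non-negligible probability, as a large sample from a distribution $R$ with $m(R)=0$, and the mass added to center $R$ must not cost too much.

\begin{definition}
	The function $g$ is \emph{unstable} if there is $\kappa>0$ with the following property: for every $N$ there are an integer $n\ge N$ and a finitely supported $R\in\cP(\rset)$ with $m(R)=0$ such that
	\[
		\prob\Bigl\{G(m(\bm R_n))\ge N\Bigl(1+\int g\,dR\Bigr)\Bigr\}\ge\kappa .
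	\]
	Otherwise $g$ is \emph{stable}.
\end{definition}

Stability, \eqref{eq:M} and \eqref{eq:Delta} are all invariant under the reflection $g(x)\mapsto g(-x)$.
The next three lemmas show that stability implies~\eqref{eq:M}.

\begin{lemma}
	\label{lm:comparable}
	If $g$ is stable, then for some $K\ge1$
	\begin{equation}
		\label{eq:comparable}
		K^{-1}g(x)\le g(-x)\le Kg(x)\quad\text{for all }x\ge1 .
	\end{equation}
\end{lemma}

\begin{proof}
	Suppose not.
	After a reflection, the locally Lipschitz function $f(x):=\log(g(-x)/g(x))$ is unbounded above on $[1,+\infty)$.
	For any integer $N\ge1$ there is then a point $x>1$ such that $g$ is differentiable at~$\pm x$, $f(x)>\log N$, and $f'(x)\ge0$; otherwise $f$ would be bounded by $\max\{f(1),\log N\}$.
	At this point
	\[
		\eta:=\frac{g'(x)}{|g'(-x)|}\le\frac{g(x)}{g(-x)}\le\frac1N .
	\]
	The measure $R:=(\delta_x+\eta\delta_{-x})/(1+\eta)$ has $m(R)=0$ by \eqref{eq:sign}, and $1+\int g\,dR\le(2+1/g(1))\,g(x)$.
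	With probability $(1+\eta)^{-N}\ge1/e$ we have $\bm R_N=\delta_x$, and then $G(m(\bm R_N))\ge Ng(x)$.
	As $N$ is arbitrary, $g$ is unstable.
\end{proof}

\begin{lemma}
	\label{lm:gap}
	If $g$ is stable and does not satisfy \eqref{eq:Delta}, then for some $\ell>0$
	\begin{equation}
		\label{eq:exp}
		g(x+\ell)\ge2g(x)\quad\text{for all }x\ge0 .
	\end{equation}
\end{lemma}

\begin{proof}
	Suppose that \eqref{eq:exp} fails for every~$\ell$.
	Take $K$ from \eqref{eq:comparable} and put $\Lambda:=2K^2$.
	If $g(4r)/g(3r)$ were bounded for $r\ge1$, then $g(2x)/g(x)$ would be bounded for $x\ge3$, which together with \eqref{eq:comparable} gives~\eqref{eq:Delta}.
	So we can choose $r\ge1$ for which $\theta:=g(4r)/g(3r)$ is arbitrarily large; assume $\theta\ge10\Lambda^2$.

	Since \eqref{eq:exp} fails for $\ell=5r$, there is a smallest $y>0$ with
	\[
		g(y+5r)\le\Lambda g(y).
	\]
	It satisfies $g(y)\ge g(4r)/\Lambda=\theta g(3r)/\Lambda\ge\Lambda g(3r)$; in particular $y>3r$.
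	Put $y':=\max\{y-5r,1\}$.
	Then $g(y')\le g(y)/\Lambda$, by the minimality of $y$ if $y'=y-5r$ and by the preceding inequality if $y'=1$.
	Hence $g(\pm y')\le g(y)/(2K)$, whereas $g(\pm y)\ge g(y)/K$.
	Define
	\[
		T:=\frac{g(y)}{10Kr},\qquad q:=\frac{5\Lambda g(3r)}{g(y)}\le\frac{5\Lambda^2}{\theta}\le\frac12 .
	\]
	From \eqref{eq:slopes} we obtain
	\begin{equation}
		\label{eq:threeslopes}
		|g'(\pm y)|\ge T,\qquad
		|g'(\pm2r)|\le\frac{Kg(3r)}r=qT,\qquad
		g'(y+4r)\le10K\Lambda T .
	\end{equation}

	Now let
	\[
		R:=\frac{\delta_{2r}+q\,\delta_{y+4r}+\eta\,\delta_{-y}}{1+q+\eta},
		\qquad
		\eta:=\frac{g'(2r)+q\,g'(y+4r)}{|g'(-y)|}.
	\]
	Then $m(R)=0$ by \eqref{eq:sign}, and $\eta\le C_1q$ with $C_1:=1+10K\Lambda$ by~\eqref{eq:threeslopes}.
	Moreover
	\[
		1+\int g\,dR\le1+g(3r)+(\Lambda+C_1K)\,q\,g(y)\le C_2\,g(3r),
	\]
	where $C_2$ depends only on $K$ and $g(3)$.

	Take $n:=\lfloor1/q\rfloor\ge\theta/(10\Lambda^2)$.
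	With probability
	\[
		nq\,(1+q+\eta)^{-n}\ge\tfrac12e^{-1-C_1},
	\]
	a sample of size $n$ from $R$ has one point at $y+4r$ and the others at~$2r$.
	By \eqref{eq:threeslopes}, $(n-1)g'(-2r)+g'(y)\ge0$.
	So on this event \eqref{eq:sign} gives $m(\bm R_n)\ge4r$, and $G(m(\bm R_n))\ge\theta g(3r)$.
	Since $\theta$ is arbitrarily large, $g$ is unstable, a contradiction.
\end{proof}

\begin{lemma}
	\label{lm:stableM}
	A stable cost function satisfies \eqref{eq:M}.
\end{lemma}

\begin{proof}
	By Lemma~\ref{lm:twopoint} we may assume that \eqref{eq:Delta} fails.
	By reflection it suffices to bound $G(m(Q))/(1+\int g\,dQ)$ over finitely supported $Q$ with $m(Q)>0$.

	Put $\rho(L):=g(-L)/|g'(-L)|$ for $L>0$.
	Lemma~\ref{lm:gap}, applied to the reflected function, and \eqref{eq:slopes} show that $\rho(L)\le2\ell$ for $L\ge\ell$.
	Thus $\rho_0:=\liminf_{L\to\infty}\rho(L)$ is finite.
	We claim that for some $C$
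	\begin{equation}
		\label{eq:rho}
		\rho_0\,g'(x)\le C(1+g(x))\quad\text{for all }x\in\rset .
	\end{equation}
	This is trivial if $\rho_0=0$.
	If $\rho_0>0$, then $L\mapsto\log g(-L)$, whose derivative is $1/\rho(L)$ a.e., is Lipschitz on $[1,+\infty)$.
	By \eqref{eq:comparable} the ratio $g(x+1)/g(x)$ is then bounded for $x\ge1$.
	Since $g'(x)\le g(x+1)$ for $x\ge1$ and $g'(x)\le g'(1)$ for $x\le1$, the claim follows.

	Let $m(Q)>0$, so that $D:=\int g'\,dQ>0$ by~\eqref{eq:sign}.
	For $L>0$ put
	\[
		R:=\frac{Q+\eta\,\delta_{-L}}{1+\eta},\qquad \eta:=\frac{D}{|g'(-L)|}=\frac{D\rho(L)}{g(-L)} .
	\]
	Then $m(R)=0$ and $\int g\,dR\le\int g\,dQ+D\rho(L)$.
	Let $L\to\infty$ along a sequence on which $\rho(L)\to\rho_0$.
	Then $\eta\to0$, and by \eqref{eq:rho} eventually
	\begin{equation}
		\label{eq:cheap}
		1+\int g\,dR\le(C+2)\Bigl(1+\int g\,dQ\Bigr).
	\end{equation}

	Given $N$, use Theorem~\ref{thm:KS}(2) to choose $n\ge N$ such that $G(m(\bm Q_n))\ge G(m(Q))/2$ with probability at least~$1/2$.
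	Then choose $L$ so that \eqref{eq:cheap} holds and $(1+\eta)^{-n}\ge1/2$.
	As $R^{\otimes n}\ge\frac12Q^{\otimes n}$, we have $G(m(\bm R_n))\ge G(m(Q))/2$ with probability at least~$1/4$.
	If the ratio $G(m(Q))/(1+\int g\,dQ)$ were unbounded, $g$ would therefore be unstable.
\end{proof}

\begin{theorem}
	\label{thm:line}
	Let $g$ be a cost function on~$\rset$.
	For an admissible $P$ denote by $\nu^*$ and $\bm\nu_n$ the barycenters of $P$ and~$\bm P_n$.
	The following are equivalent:
	\begin{enumerate}
		\item $g$ satisfies \eqref{eq:M};
		\item for every admissible $P$, $J(\bm\nu_n,\nu^*)+J(\nu^*,\bm\nu_n)\to0$ almost surely and in mean;
		\item for every admissible $P$, $J(\bm\nu_n,\nu^*)+J(\nu^*,\bm\nu_n)\to0$ in probability.
	\end{enumerate}
	If \eqref{eq:M} fails, then for some admissible $P$
	\[
		\limsup_{n\to\infty}\bigl(J(\bm\nu_n,\nu^*)+J(\nu^*,\bm\nu_n)\bigr)=+\infty\quad\text{a.s.}
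	\]
\end{theorem}

\begin{proof}
	Assume \eqref{eq:M}.
	For $0<t<1$ put $\bm u_i(t):=F^{-1}_{\bm\mu_i}(t)-F^{-1}_{\nu^*}(t)$ and
	\[
		\bm m_n(t):=m\Bigl(\frac1n\sum_{i\le n}\delta_{\bm u_i(t)}\Bigr),\qquad
		\bm f_n(t):=\frac1n\sum_{i\le n}g(\bm u_i(t)),\qquad f(t):=\ave g(\bm u_1(t)).
	\]
	By Theorem~\ref{thm:KS}, $J_G(\bm\nu_n,\nu^*)=\int_0^1G(\bm m_n)\,dt$ and $\int_0^1f\,dt=\Phi_P(\nu^*)<+\infty$.
	The same theorem, the strong law and Fubini's theorem show that almost surely $\bm m_n\to0$ and $\bm f_n\to f$ a.e.\ on $(0,1)$, and $\int_0^1\bm f_n\,dt\to\int_0^1f\,dt$.
	By Lemma~\ref{lm:twopoint},
	\[
		A+B\bm f_n-G(\bm m_n)\ge0 .
	\]
	Fatou's lemma on $(0,1)$ now gives $\int_0^1G(\bm m_n)\,dt\to0$ a.s.
	Since $\ave\int_0^1\bm f_n\,dt=\int_0^1f\,dt$, Fatou's lemma on the product of $(0,1)$ with the probability space gives convergence in mean.
	Thus (1) implies~(2), and clearly (2) implies~(3).

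	If \eqref{eq:M} fails, then $g$ is unstable by Lemma~\ref{lm:stableM}.
	We finish the proof by constructing a counterexample for any unstable~$g$.
	For $k\ge1$ let $n_k$ and $R^k$ be given by the definition with $N=4^k$.
	Put
	\[
		w_k:=\frac{b\,2^{-k}}{1+\int g\,dR^k},
	\]
	where $b\ge1$ is chosen so that $\sum_kw_k=1$.
	Choose $z_k\in\rset$ so that each set $z_k+\supp R^k$ lies to the left of the next one.
	Let $P$ be the law of
	\[
		\bm\mu:=\sum_kw_k\,\delta_{z_k+\bm X_k},
	\]
	where the $\bm X_k$ are independent with laws~$R^k$.
	It is admissible, because $\Phi_P(\sum_kw_k\delta_{z_k})\le b$.

	Divide $(0,1)$ into consecutive intervals of lengths $w_1,w_2,\dots$.
	The quantile function of $\bm\mu$ equals $z_k+\bm X_k$ on the $k$th interval, so Theorem~\ref{thm:KS} gives
	\[
		J_G(\bm\nu_n,\nu^*)=\sum_kw_k\,G(m(\bm R^k_n)),
	\]
	where the samples for different $k$ are independent.
	The events $\{w_kG(m(\bm R^k_{n_k}))\ge2^k\}$ are independent and have probability at least~$\kappa$, and $n_k\to\infty$.
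	Hence (3) fails, and the Borel--Cantelli lemma gives the last assertion.
\end{proof}

\begin{remark}
	\label{rem:stable}
	The proof shows that \eqref{eq:M} is equivalent to stability.
\end{remark}

\section{Cost functions on~$\rset$ that satisfy the criterion}
\label{sec:explicit}

We now turn \eqref{eq:M} into conditions that can be checked by inspection.
In this section $C$ denotes a positive constant that depends only on $g$ and may change from line to line.
Call $g$ \emph{supermultiplicative} if $g(x)g(y)\le Cg(x+y)$ for all $x,y\ge1$.
Such a function grows at least exponentially, as one sees by fixing $y$ with $g(y)\ge2C$.

\begin{theorem}
	\label{thm:explicit}
	Let $g$ be a cost function on~$\rset$.
	\begin{enumerate}
		\item If \eqref{eq:M} holds, then either $g$ satisfies \eqref{eq:Delta}, or $g$ is supermultiplicative and satisfies~\eqref{eq:comparable}.
		\item If $|g'|\le C(1+g)$, then the converse of \textup{(1)} is also true.
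		\item If $g$ is even, $\log g$ is convex near $+\infty$, and $g(2x)\le Cg(x)$ on $[0,1]$, then \eqref{eq:M} holds.
	\end{enumerate}
\end{theorem}

\begin{proof}
	(1) Suppose \eqref{eq:M} holds and \eqref{eq:Delta} fails.
	By Remark~\ref{rem:stable} and Lemmas \ref{lm:comparable} and~\ref{lm:gap}, we have \eqref{eq:comparable} and~\eqref{eq:exp}.
	Fix a positive multiple $s$ of $\ell$ such that $Bg(x-s)\le g(x)/2$ for all $x\ge s$.
	For $t>0$, the measure $Q$ with masses proportional to $g'(t)$ at $x-s$ and to $|g'(-s)|$ at $x+t$ has $m(Q)=x$.
	Hence for $x\ge s$
	\[
		g(x)\le A+\frac{g(x)}2+B\,\frac{|g'(-s)|}{g'(t)}\,g(x+t).
	\]
	By \eqref{eq:slopes} and \eqref{eq:exp}, $g'(t)\ge g(t)/(2\ell)$ for all $t>0$.
	So $g(x)g(t)\le Cg(x+t)$ for all large $x$ and all $t>0$.
	For bounded $x\ge1$ this inequality follows from monotonicity.

	We begin (2) and (3) with a common reduction.
	In (2) we may assume, by Lemma~\ref{lm:twopoint}, that $g$ is supermultiplicative and satisfies~\eqref{eq:comparable}.
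	In both cases the hypotheses are invariant under reflection and $G\le Cg$ on $[1,+\infty)$.
	It therefore suffices to prove $g(m)\le C\int g\,dQ$ when $m=m(Q)$ is large and positive.
	Write
	\[
		Q=p\,\delta_{m-s}+q\,\delta_{m+t},\qquad s,t\ge0,\qquad p\alpha=q\beta,
	\]
	with $-\alpha\in\partial g(-s)$ and $\beta\in\partial g(t)$.
	The inequality is clear if $s=0$ or $q\ge1/2$.
	Otherwise $p>1/2$ and $\beta>\alpha>0$, and
	\[
		2\int g\,dQ\ge g(m-s)+\frac\alpha\beta\,g(m+t).
	\]
	So it is enough to establish one of the two bounds
	\begin{equation}
		\label{eq:alternative}
		g(m)\le Cg(m-s),\qquad\qquad \frac\beta\alpha\le C\,\frac{g(m+t)}{g(m)} .
	\end{equation}

	(2) The function $\log g$ is Lipschitz on $[1,+\infty)$, which gives the first bound if $s\le1$.
	If $s>1$, then $\alpha\ge g(-1)$ and $\beta\le C(1+g(t))\le Cg(m+t)/g(m)$, which is the second bound.

	(3) Let $V:=\log g$ be convex on $[x_0,+\infty)$, where $x_0\ge2$, and let $m\ge x_0+1$.
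	Put $a:=V'(m)$ and $\sigma:=V'(x_0)/a\in(0,1]$.
	If $s\le\sigma$, then $V(m-s)\ge V(m)-as\ge V(m)-V'(x_0)$, which is the first bound in~\eqref{eq:alternative}.

	Let $s>\sigma$.
	Then $\alpha\ge g(\sigma)/\sigma\ge g(\sigma)$, and $t\ge s$ because $g$ is even and $\beta>\alpha$.
	Iterating the assumption near the origin, we find $k\ge1$ such that $g(v)\le C(v/\sigma)^kg(\sigma)$ for $\sigma\le v\le2$, with $k$ and $C$ independent of~$\sigma$.
	If $t\le1$, then $\beta\le g(2t)/t\le g(2t)/\sigma$, and
	\[
		\frac\beta\alpha\le\frac{g(2t)}{g(\sigma)}\le C(at)^k\le Ce^{at}\le C\,\frac{g(m+t)}{g(m)} .
	\]
	If $t>1$, then $\beta/\alpha\le g(t+1)/g(\sigma)\le Ca^kg(t+1)\le Ce^ag(t+1)$.
	Splitting the increment of $V$ at $m+1$ and using convexity, we also have
	\[
		V(m+t)-V(m)\ge a+V(x_0+t-1)-V(x_0)\ge a+V(t+1)-V(x_0).
	\]
	The second bound in \eqref{eq:alternative} follows again.
\end{proof}

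\begin{remark}
	By part (2), the law \eqref{eq:lln} holds for $e^{|x|}-1$ and for $\cosh ax-1$, $a>0$.
	By part (3), it holds for $\exp(|x|^\alpha)-1$ with $\alpha>1$ and for $\exp(e^{x^2})-e$.
	None of these functions satisfies~\eqref{eq:Delta}.
	By part (1), the law fails for some admissible $P$ whenever $g$ grows faster than all powers and more slowly than all exponentials, as $\cosh\sqrt{|x|}-1$ does.
	It also fails for $g(x)=x\sinh x$, because $g(x)^2/g(2x)\sim x/4$ as $x\to+\infty$.
\end{remark}

\section{Convergence in the transportation cost in dimension $d\ge2$}
\label{sec:higher}

Let $g$ be a cost function on $\rset^d$, $d\ge2$, and let $h\colon\rset^d\to[0,+\infty)$ be convex and vanish exactly at the origin.
We show that the function $\gf$ of Remark~\ref{rem:flat} cannot be improved.
Barycenters of finite families of measures are taken with equal weights.

Two observations will be used.
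First, for a nonempty compact $K\subset\rset^d$ the set
\[
	U(K):=\{y\colon g(x-y)\le\max\nolimits_Kg\ \text{ for some }x\in K\}
\]
is compact and contains the origin.
Every barycenter of a distribution on $\cP(K)$ is supported in $U(K)$, since moving any mass outside $U(K)$ to the origin strictly lowers the cost.

Second, let $b(x,x')$ be the minimizer of $y\mapsto g(x-y)+g(x'-y)$.
The map $b$ is continuous and symmetric and commutes with translations, and the minimum equals $\gf(x-x')$.
Gluing optimal plans along $\nu$ shows that for compactly supported $\mu,\mu'$
\begin{equation}
	\label{eq:pair}
	J(\mu,\nu)+J(\mu',\nu)\ge J_{\gf}(\mu,\mu'),
\end{equation}
with equality if and only if $\nu=b_\#\pi$ for a plan $\pi\in\Pi(\mu,\mu')$ that is optimal for~$\gf$.
This is the two-measure case of the multi-marginal description of barycenters \cite{CE,AC}.

The next construction is an elongated version of the familiar example of non-uniqueness, in which two measures occupy alternate corners of a square.

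\begin{lemma}
	\label{lm:ring}
	For every $u\ne0$ there are compactly supported $\mu^1,\dots,\mu^4\in\cP(\rset^d)$ such that
	\begin{enumerate}
		\item $\mu^4$ is the unique barycenter of $\mu^1,\dots,\mu^4$, and $\sum_iJ(\mu^i,\mu^4)\le1+\gf(u)$;
		\item the pair $\mu^1,\mu^2$ has a unique barycenter $\nu'$, and $J_h(\nu',\mu^4)\ge h(u)/4$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Put $\lambda:=\gf(u)$ and choose $v$, linearly independent of~$u$, with $\gf(v)=\lambda$.
	The set $\{\gf\le\lambda\}$ is the unit ball of a strictly convex norm.
	If $i,j$ are nonzero integers and $i+j$ is odd, the strict triangle inequality gives $\|iu+jv\|>\bigl||i|-|j|\bigr|\ge1$.
	Consequently, for all integers $i,j$ with odd sum,
	\begin{equation}
		\label{eq:lattice}
		\gf(iu+jv)\ge\lambda,\quad\text{with equality exactly when }|i|+|j|=1 .
	\end{equation}

	Let $N$ be a large integer and $L:=N^2+N$.
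	List in cyclic order the points $iu+jv$ with $(i,j)$ an integer point on the boundary of $[0,N^2]\times[0,N]$, as $x_0=0$, $x_1=u$, $x_2=2u,\dots,x_{2L-1}$; indices are taken modulo~$2L$.
	Put $y_k:=b(x_k,x_{k+1})$ and
	\[
		\nu^0:=\frac1L\sum_{k\text{ even}}\delta_{y_k},\qquad \nu^1:=\frac1L\sum_{k\text{ odd}}\delta_{y_k}.
	\]

	We first show that
	\begin{equation}
		\label{eq:far}
		J_h(\nu^1,\nu^0)\ge h(u)/2-O(1/N),
	\end{equation}
	where implied constants may depend on $g,h,u,v$.
	Take $\xi\in\partial h(u)$, so that $\xi\cdot u\ge h(u)>0$, and define
	\[
		p(z):=\frac{h(u)}{2\,\xi\cdot u}\;\xi\cdot z,\qquad \tilde h:=h-p .
	\]
	From $\xi\cdot z\le h(z)+\xi\cdot u$ we get $\tilde h\ge(h-h(u))/2$.
	Thus $\tilde h$ is bounded below, and $\tilde h\ge h(u)/2$ outside a ball of some radius~$r_0$.
	Also $\tilde h(ju)\ge h(u)/2$ for every integer $j\ne0$, because $p(ju)=jh(u)/2$, $h\ge0$, and $h(ju)\ge jh(u)$ for $j\ge1$.

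	The vectors $y_k-x_k$ take at most four values, which do not depend on~$N$.
	If two distinct edges $[x_k,x_{k+1}]$ and $[x_l,x_{l+1}]$ lie on the same long side of the parallelogram, then $y_k-y_l$ is a nonzero integer multiple of~$u$.
	For large $N$ and all but $O(N)$ indices~$k$, the $k$th edge lies on a long side and $|y_k-y_l|>r_0$ for every edge $l$ not on that side.
	Hence every $\pi\in\Pi(\nu^1,\nu^0)$ satisfies $\int\tilde h(y-y')\,d\pi\ge h(u)/2-O(1/N)$.
	Furthermore,
	\[
		\int p(y-y')\,d\pi=\frac1L\sum_{k\text{ odd}}p(y_k-y_{k-1})=O(1/N),
	\]
	since the terms $p(u)$ and $p(-u)$ from the two long sides cancel, leaving $O(N)$ bounded terms.
	This proves~\eqref{eq:far}.
	Fix $N$ with $J_h(\nu^1,\nu^0)>h(u)/4$.

	Let $\mu^1$ be uniform on the $x_k$ with even~$k$.
	For small $\epsilon>0$, let $\mu^2$ be uniform on the $x_k$ with odd~$k$, except that $x_1$ is moved to $(1+\epsilon)u$.
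	By \eqref{eq:lattice}, the cheapest partners in $\supp\mu^1$ of an unmoved atom $x_k$ of~$\mu^2$, for the cost~$\gf$, are $x_{k-1}$ and~$x_{k+1}$.
	The only cheapest partner of the moved atom is~$x_2$.
	Matching each atom of $\mu^2$ to its successor uses only cheapest partners, so every optimal plan does so too.
	Such a plan must fill $x_2$ from the moved atom, then $x_4$ from~$x_3$, and so on; hence it is unique.
	By \eqref{eq:pair}, the pair $\mu^1,\mu^2$ has a unique barycenter~$\nu'$.
	As $\epsilon\to0$ we have $\nu'\rightharpoonup\nu^1$ and $J_{\gf}(\mu^1,\mu^2)\to\lambda$.

	Let $\mu^3:=\nu^0$, and let $\mu^4$ be any barycenter of $\mu^1,\mu^2,\mu^3$; it is compactly supported.
	Since $J(\mu^4,\nu)>0$ for $\nu\ne\mu^4$, it is the unique barycenter of all four measures.
	By \eqref{eq:pair} and comparison with~$\nu^0$,
	\[
		J_{\gf}(\mu^1,\mu^2)+J(\nu^0,\mu^4)\le\sum_iJ(\mu^i,\mu^4)\le J(\mu^1,\nu^0)+J(\mu^2,\nu^0)\le\lambda+o(1).
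	\]
	The last inequality comes from sending the atoms with indices $k$ and $k+1$ to $y_k$ for each even~$k$.
	This gives (1) for small~$\epsilon$.
	It also gives $J(\nu^0,\mu^4)\to0$, so $\mu^4\rightharpoonup\nu^0$.
	Now (2) holds for small $\epsilon$ by the lower semicontinuity of~$J_h$.
\end{proof}

We shall combine infinitely many such configurations, placed so far apart that they do not interact.
Given weights $w_k>0$ with sum~$1$ and vectors $z_k\in\rset^d$, write $\bigoplus\mu_k$ for the mixture, with weights~$w_k$, of the measures $\mu_k$ translated by~$z_k$.
The following lemma is proved in the Appendix.

\begin{lemma}
	\label{lm:separation}
	Given the weights $w_k$ and nonempty compact sets $K_k\subset\rset^d$, one can choose the $z_k$ so that the following holds.
	\begin{enumerate}
		\item For all $\mu_k\in\cP(K_k)$ and $\nu_k,\nu_k'\in\cP(U(K_k))$,
		\begin{align*}
			J\Bigl(\bigoplus\mu_k,\bigoplus\nu_k\Bigr)&=\sum_kw_kJ(\mu_k,\nu_k),\\
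			J_h\Bigl(\bigoplus\nu'_k,\bigoplus\nu_k\Bigr)&=\sum_kw_kJ_h(\nu'_k,\nu_k).
		\end{align*}
		\item If $\nu$ is not of the form $\bigoplus\nu_k$ with $\nu_k\in\cP(U(K_k))$, then there is a measure $\tilde\nu$ of this form such that $J(\mu,\tilde\nu)<J(\mu,\nu)$ for every $\mu=\bigoplus\mu_k$ with $\mu_k\in\cP(K_k)$ and $J(\mu,\nu)<+\infty$.
	\end{enumerate}
\end{lemma}

\begin{theorem}
	\label{thm:higher}
	Let $d\ge2$, let $g$ be a cost function on~$\rset^d$, and let $h\ge0$ be a convex function on $\rset^d$ that vanishes exactly at the origin.
	\begin{enumerate}
		\item If $h\le A+B\gf$ for some $A,B$, then \eqref{eq:setlln} holds almost surely for every admissible~$P$.
		\item Otherwise there is an admissible $P$ with a unique barycenter $\nu^*$ such that, almost surely, $J_h(\nu,\nu^*)=+\infty$ for every even $n$ and every $\nu\in\Bary(\bm P_n)$.
	\end{enumerate}
	In particular, the law of large numbers holds with respect to $J$ for all admissible $P$ if and only if $g$ satisfies~\eqref{eq:Delta}.
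\end{theorem}

\begin{proof}
	Part (1) follows from Theorem~\ref{thm:general} and Remark~\ref{rem:flat}.
	For (2), choose $u_k$ with $h(u_k)\ge2^k(1+\gf(u_k))$, $k\ge1$.
	Put $w_k:=w\,2^{-k}/(1+\gf(u_k))$, where $w\ge1$ makes the sum equal to~$1$; then $w_kh(u_k)\ge1$.
	Let $\mu^1_k,\dots,\mu^4_k$ be given by Lemma~\ref{lm:ring} for $u=u_k$, let $K_k$ be the union of their supports, and take $z_k$ from Lemma~\ref{lm:separation}.
	Define $P$ as the law of $\bigoplus\mu_k^{\bm a_k}$, where the labels $\bm a_k$ are independent and uniform on $\{1,2,3,4\}$.
	It is admissible, since
	\[
		\Phi_P\Bigl(\bigoplus\mu^4_k\Bigr)\le\sum_kw_k(1+\gf(u_k))=w .
	\]

	Consider any admissible distribution concentrated on measures $\bigoplus\mu_k$ with $\mu_k\in\cP(K_k)$.
	By Lemma~\ref{lm:separation}(2), each of its barycenters has the form $\bigoplus\nu_k$ with $\nu_k\in\cP(U(K_k))$.
	By Lemma~\ref{lm:separation}(1) and the finiteness of the minimal cost, each $\nu_k$ is then a barycenter of the law of the $k$th component.
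	This applies to $P$ and, almost surely, to every~$\bm P_n$.
	In particular $\nu^*=\bigoplus\mu^4_k$ is the unique barycenter of~$P$.

	Fix an even~$n$.
	Let $E_k$ be the event that, among the $n$ labels observed in the $k$th component, half equal~$1$ and half equal~$2$.
	These events are independent and have the same positive probability, so almost surely infinitely many of them occur.
	Let $\nu=\bigoplus\nu_k\in\Bary(\bm P_n)$.
	On $E_k$ the measure $\nu_k$ is the barycenter of $\mu_k^1,\mu_k^2$, and so $w_kJ_h(\nu_k,\mu^4_k)\ge w_kh(u_k)/4\ge1/4$.
	Summing over $k$ gives $J_h(\nu,\nu^*)=+\infty$.

	The last assertion is the case $h=g$.
\end{proof}

\begin{remark}
	For even~$g$, the law of large numbers always holds with the error measured by $g(z/2)$.
	The factor $1/2$ is optimal: for $g(z)=e^{|z|}-1$ on~$\rset^2$, Theorem~\ref{thm:higher} shows that the law fails with $g(\theta z)$ for every $\theta>1/2$.
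	For the same function on the line it holds with $\theta=1$.
\end{remark}

\appendix

\section*{Appendix: Proof of the separation lemma}

\begin{proof}[Proof of Lemma~\ref{lm:separation}]
	Write $U_k:=U(K_k)$.
	Let $M_k>0$ bound $g(x-y)$ and $h(x-y)$ for $x,y\in K_k\cup U_k$.
	Let $V_k\supset K_k\cup U_k$ be a closed ball so large that $g(x-y)>M_k$ for $x\in K_k$ and $y\notin V_k$.
	Denote by $K_k',U_k',V_k'$ the translates of these sets by~$z_k$.
	Since $g$ and $h$ tend to infinity at infinity, the $z_k$ can be chosen inductively so that
	\begin{equation}
		\label{eq:apart}
		\min\{g(x-y),h(x-y)\}>M_j+M_k\quad\text{for }x\in V_j',\ y\in V_k',\ j\ne k .
	\end{equation}
	In particular, the sets $V'_k$ are disjoint.
	Define $\tau_k\colon V_k'\to U_k'$ by $\tau_k(y)=y$ on $U_k'$ and $\tau_k(y)=z_k$ elsewhere.
	For $x\in K_k'$ we have $g(x-\tau_k(y))\le g(x-y)$, with strict inequality if $y\notin U_k'$.

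	Given any $\nu\in\cP(\rset^d)$, put $v_k:=\nu(V_k')$, $\theta_k:=w_k/\max\{v_k,w_k\}$, and
	\[
		\tilde\nu:=\sum_k\Bigl(\theta_k\,(\tau_k)_\#(\nu|_{V_k'})+(w_k-v_k)_+\,\delta_{z_k}\Bigr).
	\]
	This measure gives mass $w_k$ to each~$U_k'$, so it has the required form.
	It equals $\nu$ if $\nu$ already has that form.

	Let $\mu=\bigoplus\mu_k$ with $\mu_k\in\cP(K_k)$, and let $\gamma\in\Pi(\mu,\nu)$ have finite cost.
	Let $\gamma_k$ be the restriction of $\gamma$ to $K_k'\times V_k'$, let $d_k$ be its mass, and put $\hat\gamma:=\gamma-\sum_k\gamma_k$.
	The first marginal of $\hat\gamma$ gives mass $w_k-d_k$ to~$K_k'$, and the second gives mass $v_k-d_k$ to~$V_k'$.
	By \eqref{eq:apart} and the choice of~$V_k$,
	\begin{equation}
		\label{eq:cross}
		\int g(x-y)\,d\hat\gamma\ge\sum_kM_k\bigl((w_k-d_k)+(v_k-d_k)\bigr),
	\end{equation}
	with strict inequality unless $\hat\gamma=0$.

	The marginals of $\theta_k(\mathrm{id}\times\tau_k)_\#\gamma_k$ are dominated by $\mu|_{K_k'}$ and $\tilde\nu|_{U_k'}$.
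	The mass missing from each of them is
	\[
		w_k-\theta_kd_k\le(w_k-d_k)+(v_k-w_k)_+\le(w_k-d_k)+(v_k-d_k).
	\]
	Couple the missing parts arbitrarily within $K_k'\times U_k'$, at a cost of at most $M_k$ per unit mass, and sum over~$k$.
	We obtain a plan $\tilde\gamma\in\Pi(\mu,\tilde\nu)$ concentrated on $\bigcup_kK_k'\times U_k'$.
	By \eqref{eq:cross} its cost does not exceed that of~$\gamma$.
	It is strictly smaller unless $\gamma$ is itself concentrated on $\bigcup_kK_k'\times U_k'$, in which case $\nu(U_k')=w_k$ for all~$k$.
	Taking $\gamma$ optimal proves~(2).

	If $\nu=\bigoplus\nu_k$ with $\nu_k\in\cP(U_k)$, the same construction shows that $J(\mu,\nu)$ may be computed over plans concentrated on $\bigcup_kK_k'\times U_k'$.
	This is the first formula in~(1).
	For the second, take a plan between $\bigoplus\nu_k'$ and $\bigoplus\nu_k$ and keep its restrictions to the sets $U_k'\times U_k'$.
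	Couple the remaining mass of each $U_k'$ within~$U_k'$, at a cost of at most $M_k$ per unit.
	By \eqref{eq:apart} this does not increase the $h$-cost.
\end{proof}

\end{document}
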